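# A Short Proof of the Surrogate Ratio Bound for Extendible Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kawase and Makino showed that, in a $\mu$-extendible system with non-negative weights, every independent set of maximum $q$-norm is a $\mu^{|1/p-1/q|}$-approximate solution for the $p$-norm, where $0<p\le\infty$ and $0<q<\infty$. They also showed that an intersection of $\mu$ matroids attains this factor. We give a short, direct proof of their theorem. A single exchange between two independent sets yields an inequality for truncated weights, and integrating it over the truncation level gives the bound for both $p>q$ and $p<q$.

**Keywords and phrases** surrogate ratio, extendible system, matroid intersection, $p$-norm, majorization

## 1 Introduction

Suppose that we want a feasible solution of large $p$-norm, but maximize the $q$-norm instead. If the feasible solutions are vectors in $\mathbb{R}^\mu$, the classical inequalities between norms show that we lose a factor of at most $\mu^{|1/p-1/q|}$. For a combinatorial problem this estimate is weak, because the dimension is the size of the ground set. Kawase and Makino [8] proved that, for independence systems, the dimension can be replaced by the extendibility of the system. For matchings, for example, the loss is at most $2^{|1/p-1/q|}$, however large the graph is. The purpose of this paper is to give a simple proof of their theorem.

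### Our model

We follow the terminology of [8]. Throughout, $\mu$ is a positive integer. An *independence system* $(E,\mathcal F)$ consists of a finite set $E$ and a non-empty family $\mathcal F\subseteq 2^E$ that is closed under taking subsets. It is a *matroid* if, whenever $X,Y\in\mathcal F$ and $|X|<|Y|$, some $e\in Y\setminus X$ satisfies $X\cup\{e\}\in\mathcal F$. It is a *$\mu$-intersection* if $\mathcal F$ is the family of common independent sets of $\mu$ matroids on $E$. It is *$\mu$-extendible* if, for all $X,Y\in\mathcal F$ and $e\in Y\setminus X$, there is a set $Z$ with

$$Z\subseteq X\setminus Y,\qquad |Z|\le\mu,\qquad (X\cup\{e\})\setminus Z\in\mathcal F. \tag{1}$$

For a weight $w:E\to\mathbb R_+$ and $X\subseteq E$, we write

$$w(X)=\sum_{e\in X}w(e),\qquad w^p(X)=\Big(\sum_{e\in X}w(e)^p\Big)^{1/p}\quad(0<p<\infty).$$

We also put $w^\infty(X)=\lim_{p\to\infty}w^p(X)$, which is the largest weight in $X$, and $1/\infty=0$. The *(worst) surrogate ratio* is

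$$\rho(E,\mathcal F,w;p,q)=\frac{\max\{w^p(X):X\in\mathcal F\}}{\min\{w^p(Y):Y\in\arg\max_{I\in\mathcal F}w^q(I)\}},$$

where $0/0$ is read as $1$.

### Our results

We reprove the main theorem of [8] (Theorem 6 there, Theorem 3 below) in its full range. It states that, for $0<p\le\infty$ and $0<q<\infty$, the maximum surrogate ratio is $\mu^{|1/p-1/q|}$, both over $\mu$-intersections and over $\mu$-extendible systems.

Our contribution is the proof of the upper bound. Write $x^+=\max\{x,0\}$. We observe that, in a $\mu$-extendible system with a non-negative weight $u$, any two independent sets $S,T$ satisfy

$$\sum_{e\in S}(u(e)-\mu t)^+ +\sum_{e\in T}\min\{u(e),t\}\le\max_{I\in\mathcal F}u(I)\qquad(t\ge0).$$

We apply this to $u(e)=w(e)^q$. After an integration over $t$, an optimal choice of $T$ gives the case $p>q$, and an optimal choice of $S$ gives the case $p<q$. The paper is self-contained, and the citations serve only for attribution.

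### Related work

The only earlier proof of the upper bound that we know of is the original one [8, Lemma 8]. It takes a counterexample with a smallest ground set and selects an extremal weight by compactness. It then excludes seven cases, using closure under deletion and contraction and a perturbation of the weights. The argument is written out for $p>q$, and the case $p<q$ is stated to be similar. Our proof needs no minimal counterexample, compactness, minors, or perturbation.

The tools we use are standard. Extendible systems are due to Mestre [10], who showed that they include matroid intersections and applied the exchange property repeatedly to analyze the greedy algorithm. Its version for sets appears, for instance, in Bradac, Singla, and Zuzic [1, Fact 4.1]. Building convex and concave functions from the truncations $(x-t)^+$ and $\min\{x,t\}$ is a classical device in the theory of majorization [4, 7]. Goel and Meyerson [3] used approximate majorization to optimize many objectives simultaneously. Closest to our argument is the treatment of the larger class of $\mu$-systems in [8, Lemma 15], where an exchange argument and Karamata's inequality give the factor $\mu^{1/p}$ for $p<q$.

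Maximizers of a $q$-norm have also been studied for their robustness against an unknown cardinality bound. This was done by Hassin and Rubinstein [5] for matchings, by Fujita, Kobayashi, and Makino [2] for matroid intersection, and by Kakimura and Makino [6] for extendible systems. For matchings and $q=2$, Matuschke, Skutella, and Soto [9] replaced the analysis of worst-case instances in [5] by an argument based on LP duality. Those results concern the sum of the $k$ heaviest weights, and we do not use them.

## 2 Exchanges in independence systems

This section records two known facts, with proofs. The first one is needed only to include $\mu$-intersections in the theorem.

▶ **Proposition 1** (Mestre [10]). *Every $\mu$-intersection is $\mu$-extendible.*

**Proof.** Let $X,Y\in\mathcal F$ and $e\in Y\setminus X$. In the $i$th matroid, augment the independent set $(X\cap Y)\cup\{e\}$ by elements of $X$ until its size is at least $|X|$. The result is $(X\cup\{e\})\setminus Z_i$ for some $Z_i\subseteq X\setminus Y$ with $|Z_i|\le1$. Then $Z=Z_1\cup\dots\cup Z_\mu$ satisfies (1). ◀

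The second one inserts a whole set in place of one element.

▶ **Proposition 2** (cf. [1, 10]). *Let $(E,\mathcal F)$ be $\mu$-extendible and let $A,T\in\mathcal F$. Then there is a set $C\subseteq T\setminus A$ such that $A\cup C\in\mathcal F$ and $|T\setminus C|\le\mu|A|$.*

**Proof.** Starting from $T$, insert the elements of $A\setminus T$ one by one, applying (1) with the current set as $X$ and with $Y=A$. Each insertion removes at most $\mu$ elements, none of them in $A$. We end with an independent set $A\cup C$, where $C\subseteq T\setminus A$. Every element of $T\setminus C$ was removed or lies in $A$, so $|T\setminus C|\le\mu|A\setminus T|+|A\cap T|\le\mu|A|$. ◀

## 3 Surrogate ratio for $\mu$-intersections and $\mu$-extendible systems

We now prove the theorem.

▶ **Theorem 3** (Kawase and Makino [8]). *Let $\mu$ be a positive integer, $0<p\le\infty$, and $0<q<\infty$. Then*

$$\max_{\substack{(E,\mathcal F):\ \mu\text{-intersection}\\ w:E\to\mathbb R_+}}\rho(E,\mathcal F,w;p,q)=\max_{\substack{(E,\mathcal F):\ \mu\text{-extendible}\\ w:E\to\mathbb R_+}}\rho(E,\mathcal F,w;p,q)=\mu^{|1/p-1/q|}.$$

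For the lower bound we recall the example of [8].

▶ **Lemma 4.** *For $0<p\le\infty$ and $0<q<\infty$, some $\mu$-intersection $(E,\mathcal F)$ and weight $w:E\to\mathbb R_+$ satisfy $\rho(E,\mathcal F,w;p,q)\ge\mu^{|1/p-1/q|}$.*

**Proof.** On $E=\{e_0,e_1,\dots,e_\mu\}$, intersect the partition matroids $\{X\subseteq E:|X\cap\{e_0,e_i\}|\le1\}$ for $i=1,\dots,\mu$. The maximal independent sets are $\{e_0\}$ and $\{e_1,\dots,e_\mu\}$. Give $e_0$ weight $\mu^{1/q}$ and every other element weight $1$. Both sets have $q$-norm $\mu^{1/q}$, so both maximize $w^q$. Their $p$-norms are $\mu^{1/q}$ and $\mu^{1/p}$, respectively. ◀

The upper bound comes from the following inequality.

▶ **Lemma 5.** *Let $(E,\mathcal F)$ be $\mu$-extendible and let $u:E\to\mathbb R_+$. For all $S,T\in\mathcal F$ and $t\ge0$,*

$$\sum_{e\in S}(u(e)-\mu t)^+ +\sum_{e\in T}\min\{u(e),t\}\le\max_{I\in\mathcal F}u(I).$$

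**Proof.** Put $A=\{e\in S:u(e)>\mu t\}$ and take $C$ as in Proposition 2. The first sum equals $u(A)-\mu t|A|$. The second sum is at most $u(C)+t|T\setminus C|\le u(C)+\mu t|A|$. Their total is therefore at most $u(A)+u(C)=u(A\cup C)$, and $A\cup C\in\mathcal F$. ◀

It remains to integrate over $t$.

▶ **Lemma 6.** *Let $(E,\mathcal F)$ be $\mu$-extendible, $w:E\to\mathbb R_+$, $0<p\le\infty$, and $0<q<\infty$. If $Y$ maximizes $w^q$ over $\mathcal F$, then every $X\in\mathcal F$ satisfies*

$$w^p(X)\le\mu^{|1/p-1/q|}\,w^p(Y).$$

**Proof.** The case $p=q$ is trivial, and the case $p=\infty$ follows by letting $p\to\infty$ with $X$ and $Y$ fixed. So assume that $r=p/q$ is finite and different from $1$. Put $u(e)=w(e)^q$, so that $\max_{I\in\mathcal F}u(I)=u(Y)$.

Apply Lemma 5 with $(S,T)=(X,Y)$ and with $(S,T)=(Y,X)$, each time moving the sum over $Y$ to the right-hand side. Since $x=(x-s)^++\min\{x,s\}$, we obtain, for all $t\ge0$,

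$$\sum_{e\in X}(u(e)-\mu t)^+\le\sum_{e\in Y}(u(e)-t)^+, \tag{2}$$

$$\sum_{e\in X}\min\{u(e),t\}\le\sum_{e\in Y}\min\{u(e),\mu t\}. \tag{3}$$

For $x\ge0$ and $c>0$, splitting the range of integration at $t=x/c$ gives

$$\begin{aligned}
\int_0^\infty (x-ct)^+\,t^{r-2}\,dt&=\frac{c^{1-r}x^r}{r(r-1)} &&(r>1),\\
\int_0^\infty \min\{x,ct\}\,t^{r-2}\,dt&=\frac{c^{1-r}x^r}{r(1-r)} &&(0<r<1).
\end{aligned}$$

Integrate (2) against $t^{r-2}\,dt$ if $r>1$, and integrate (3) if $r<1$. The factor $\mu^{1-r}$ appears on the left in the first case and on the right in the second. In both cases,

$$\sum_{e\in X}u(e)^r\le\mu^{|r-1|}\sum_{e\in Y}u(e)^r.$$

As $u(e)^r=w(e)^p$ and $|r-1|/p=|1/p-1/q|$, taking $p$th roots finishes the proof. ◀

Lemma 6 bounds the second maximum in Theorem 3 from above, and Lemma 4 bounds the first from below. By Proposition 1 the first is at most the second, so Theorem 3 follows.

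## References

1 D. Bradac, S. Singla, and G. Zuzic. (Near) optimal adaptivity gaps for stochastic multi-value probing. arXiv:1902.01461, 2019.

2 R. Fujita, Y. Kobayashi, and K. Makino. Robust matchings and matroid intersections. *SIAM Journal on Discrete Mathematics*, 27:1234–1256, 2013.

3 A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 44:301–323, 2006.

4 G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1952.

5 R. Hassin and S. Rubinstein. Robust matchings. *SIAM Journal on Discrete Mathematics*, 15(4):530–537, 2002.

6 N. Kakimura and K. Makino. Robust independence systems. *SIAM Journal on Discrete Mathematics*, 27(3):1257–1273, 2013.

7 J. Karamata. Sur une inégalité relative aux fonctions convexes. *Publications de l'Institut Mathématique*, 1(1):145–147, 1932.

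8 Y. Kawase and K. Makino. Surrogate optimization for $p$-norms. In *Proceedings of ISAAC 2016*, LIPIcs 64, Article 41, 2016. doi:10.4230/LIPIcs.ISAAC.2016.41.

9 J. Matuschke, M. Skutella, and J. A. Soto. Robust randomized matchings. arXiv:1705.06631, 2017. Preliminary version in *Proceedings of SODA 2015*.

10 J. Mestre. Greedy in approximation algorithms. In *Proceedings of the 14th European Symposium on Algorithms*, pages 528–539, 2006.
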